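\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float,titlesec}
\usepackage[round]{natbib}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{.5em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vFDP}{\mathrm{vFDP}}
\newcommand{\gFDP}{\mathrm{gFDP}}
\newcommand{\vSens}{\mathrm{vSens}}
\newcommand{\gSens}{\mathrm{gSens}}
\newcommand{\fdp}{\mathrm{fdp}}
\newcommand{\sens}{\mathrm{sens}}
\newcommand{\Isgs}{I_{\mathrm{SGS}}}

\title{The price of penalisation: sharp limits of bi-level selection with FDR-control}
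\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-level penalties, such as sparse-group SLOPE (SGS), use grouping information to find relevant groups and variables while limiting false discoveries. This manuscript determines exactly when a penalty can do so. Under an orthogonal design with $s$ active groups among $m$ groups of size $d$, selection at a given variable false discovery proportion has a sharp threshold in $d^{-1}\log(m/s)$. For unrestricted procedures the threshold is a Kullback--Leibler divergence $K$. For the class of all symmetric penalties, convex or not and tuned in any way, it is an explicit number $I<K$, which is reached by a norm. For SGS it is smaller still. Between $I$ and $K$, every such penalised fit either exceeds the false discovery level or finds a vanishing fraction of the signal. In the same range, a simple procedure with finite-sample false discovery rate (FDR) control at both levels performs as if the active groups were known. For effects of small size $\mu$, the ratio $K/I$ is at least exponential in $\mu^{-2}$. A gap persists for penalties without permutation symmetry, for Gaussian designs with $p\gg n$, and for groups of polynomial size.
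\end{abstract}

\section{Introduction}
In the linear model $y=\X\beta+\varepsilon$, with $\X\in\R^{n\times p}$, variables are commonly selected by minimising a penalised sum of squares and reporting the support of the minimiser. The \textit{lasso} \citep{Tib} does this with the $\ell_1$ norm. \textit{SLOPE} \citep{Bog} uses a sorted $\ell_1$ norm, whose weights can be chosen to control the FDR under orthogonal designs.

When the variables come in groups, as genes do in pathways, both the relevant groups and the relevant variables inside them are of interest. Many penalties have been designed for this \textit{bi-level selection}. They include the group bridge \citep{Hua}, composite concave penalties \citep{BH} and the \textit{sparse-group lasso} (\textit{SGL}) \citep{Sim}. \citet{FE} proposed \textit{sparse-group SLOPE} (\textit{SGS}), the sum of the SLOPE and group SLOPE \citep{Brz} penalties, with the aim of controlling the FDR at both levels. Part of their motivation is that a gene which is missed on its own may be found once the evidence across its pathway is pooled. This raises the question studied here: how much of that pooled evidence can a penalty use, if its variable discoveries must be mostly true?

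Existing theory does not answer it. For estimation, sparse-group penalties attain the minimax rate \citep{CZZ,LZY}. For selection, limits are known for particular penalties, namely the lasso \citep{SBC}, SLOPE \citep{BKRS} and subset selection \citep{JJ}. \citet{CM} prove a lower bound on the estimation error of convex penalties. All of these limits arise from non-orthogonal designs. Indeed, with an orthogonal design and no groups, the lasso is a thresholding rule and loses nothing in selection. Outside penalised regression, FDR-control at several levels is provided by the p-filter \citep{BR} and the multilayer knockoff filter \citep{KS}. Testing within selected groups is treated by \citet{BB} and \citet{Hel}, and Bayes rules for grouped hypotheses by \citet{SZ}.

We show that bi-level selection meets a barrier which is caused by penalisation itself. The reason is that a penalised fit can justify a group only through the variables that it selects there. To use the weak evidence in a group it must select weak variables, and many of those are null. The model is set out in \S\ref{sec:model}. In \S\ref{sec:limits} we find the exact threshold for the class of all symmetric penalties (Theorem \ref{thm:main}, the main result) and for SGS, and we bound it for penalties without permutation symmetry. In \S\ref{sec:alg} we give a procedure which controls both FDRs in finite samples and reaches the strictly larger information-theoretic threshold. Non-orthogonal designs and larger groups are considered in \S\ref{sec:other}. All proofs are in the appendices.

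\section{Penalised bi-level selection}\label{sec:model}
\subsection{Penalties.}
Let $G_1,\dots,G_m$ partition $\{1,\dots,p\}$ into groups of size $d$, and let $b^{(g)}$ denote the part of $b$ in $G_g$. For a penalty $J:\R^p\to(-\infty,\infty]$ which is finite somewhere, a \textit{fit} is any global minimiser
\begin{equation}\label{eq:fit}
\hat\beta\in\argmin_{b\in\R^p}\Big\{\tfrac12\|y-\X b\|_2^2+J(b)\Big\}.
\end{equation}
It selects the variables in $\hat S=\{i:\hat\beta_i\neq0\}$ and the groups that meet $\hat S$. We call $J$ \textit{sign-invariant} if it depends only on $(|b_i|)_i$. We call it \textit{symmetric} if it is also unchanged by permuting the groups and by permuting the variables within a group. No convexity or separability is assumed. The bi-level penalties listed in the introduction are symmetric. In particular, after absorbing its tuning parameters into the weights, the SGS penalty is
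\begin{equation}\label{eq:sgs}
J(b)=\sum_{i=1}^p v_i|b|_{(i)}+\sum_{g=1}^m w_g\|b\|_{(g)},\qquad v_1\ge\dots\ge v_p\ge0,\quad w_1\ge\dots\ge w_m\ge0,
\end{equation}
where $|b|_{(i)}$ is the $i$th largest absolute entry and $\|b\|_{(g)}$ is the $g$th largest Euclidean group norm. Constant weights give SGL.

A variable is null if $\beta_i=0$, and a group is null if $\beta^{(g)}=0$. Let $R^v,R^g$ be the numbers of selected variables and groups, and let $V^v,V^g$ be the numbers of these that are null. The false discovery proportions are $\vFDP=V^v/\max(R^v,1)$ and $\gFDP=V^g/\max(R^g,1)$, with expectations vFDR and gFDR. The sensitivities $\vSens$ and $\gSens$ are the fractions of non-null variables and non-null groups that are selected.

\subsection{The model.}
\begin{problem}\label{prob}
Let $\X=\mathbf I_p$ and $\varepsilon\sim\mathcal N(0,\mathbf I_p)$. A set $\A$ of $s$ active groups is drawn uniformly at random. Inside the active groups the $\beta_i$ are independent with law $\Pi$, and elsewhere they are zero. The law $\Pi$ is fixed, symmetric and compactly supported, with $\pi_0:=\Pi(\{0\})\in(0,1)$. Select the non-null variables and groups, in the limit
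\[
s,d\to\infty,\qquad d^{-1}\log(m/s)\to\kappa\in(0,\infty).
\]
\end{problem}
Any orthogonal design reduces to $\X=\mathbf I_p$. The scaling is the one in which effects of constant size, pooled over a group, are comparable with the cost of searching among the groups. Larger $\kappa$ means a harder problem.

Let $Z\sim\mathcal N(0,1)$, with density $\phi$, and let $Y=\theta+Z$ with $\theta\sim\Pi$ independent of $Z$. Then $Y$ has density $\Lambda\phi$, where
\begin{equation}\label{eq:Lambda}
\Lambda(x)=\int\cosh(\theta x)\,e^{-\theta^2/2}\,\Pi(d\theta).
\end{equation}
The function $\log\Lambda$ is even, convex and Lipschitz, and it increases strictly to infinity with $|x|$. Put $u(x)=\PP(|Y|>x)$ and $u_0(x)=\PP(|Z|>x)$. An oracle who knows $\A$, and selects the variables in the active groups with $|y_i|>x$, has limiting $\vFDP$ and $\vSens$ equal to
\[
\fdp(x)=\frac{\pi_0u_0(x)}{u(x)}=\frac{\pi_0}{\E[\Lambda(Z)\mid|Z|>x]},\qquad \sens(x)=\PP(|Y|>x\mid\theta\ne0).
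\]
The function $\fdp$ is continuous and decreases strictly from $\pi_0$ to $0$. Throughout, we fix a level $q\in(0,\pi_0)$ and define $t>0$ by $\fdp(t)=q$.

\begin{definition}
A sequence of selections \emph{matches the oracle at level $q$} if, in probability,
\[
\vFDP\to q,\qquad \vSens\to\sens(t),\qquad \gFDP\to0,\qquad \gSens\to1.
\]
It is \emph{powerless at level $q$} if $(\vSens+\gSens)\one\{\vFDP\le q'\}\to0$ in probability for some $q'>q$.
\end{definition}

\subsection{Information numbers.}
Let $\mathcal H$ be the set of even convex functions $h$ on $\R$ with $h(0)=0$ and $\E e^{h(Z)}<\infty$, and let
\[
\mathcal L_t(h)=\E\big[h(Y)\one\{|Y|>t\}\big]-\log\E e^{h(Z)}.
\]
The results are stated in terms of four numbers:
\begin{align*}
K&=\E\log\Lambda(Y), & I(t)&=\sup_{h\in\mathcal H}\mathcal L_t(h),\\
\bar I(t)&=\E\big[(\log\Lambda(Y))_+\one\{|Y|>t\}\big], & \Isgs(t)&=\sup_{x\ge t,\;0\le c\le1/2}\mathcal L_t\big(c(|\cdot|-x)_+^2\big).
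\end{align*}
The number $K$ is the Kullback--Leibler divergence of $Y$ from $Z$. The number $I(t)$ is the Donsker--Varadhan formula for $K$ with two restrictions: the test function is convex, and only the selected observations earn credit.

\begin{proposition}\label{prop:order}
For every $t>0$ we have $0<\Isgs(t)<I(t)<K$ and $I(t)\le\bar I(t)$. Suppose further that the non-zero effects equal $\pm\mu$, with $\pi_0$ and $q$ fixed. Then $K-I(t)\to0$ as $\mu\to\infty$, whereas, as $\mu\to0$,
\begin{equation}\label{eq:weak}
K\sim\frac{(1-\pi_0)^2\mu^4}{4},\qquad \bar I(t)\le\exp\Big\{-(1-o(1))\frac{\log^2(\pi_0/q)}{2\mu^2}\Big\}.
\end{equation}
\end{proposition}

\section{Limits of FDR-control by penalisation}\label{sec:limits}
\subsection{Symmetric penalties.}
\begin{theorem}\label{thm:main}
Consider Problem \ref{prob}.
\begin{enumerate}
\item[(i)] If $\kappa>I(t)$, every sequence of fits of symmetric penalties is powerless at level $q$. The penalties may depend on $y$ and $\beta$ in any way.
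\item[(ii)] If $\kappa<I(t)$, there is a sequence of non-random symmetric norms whose fits match the oracle at level $q$.
\end{enumerate}
\end{theorem}
The norm in (ii) is a sum over the groups of the dual of a sorted $\ell_1$ norm, and is given in Equation \eqref{eq:norm}. So, non-convex penalties do not move the threshold. Part (i) covers every way of choosing tuning parameters and sorted weights, including cross-validation, noise estimation and tuning by someone who knows $\beta$.

Since $I(t)\le\bar I(t)\to0$ as $q\to0$, part (i) applies to every $\kappa$ once $q$ is small enough. There is therefore always a positive floor under the $\vFDP$ of any such fit that finds a positive fraction of the signal. As $\kappa$ approaches $K$ the floor approaches $\pi_0$, which is the $\vFDP$ obtained by reporting whole groups. For control in expectation, Markov's inequality shows that under (i) a fit with $\mathrm{vFDR}\le q_v$ has expected sensitivity at most $q_v/q+o(1)$ at both levels.

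\subsection{Sparse-group SLOPE.}
\begin{theorem}\label{thm:sgs}
Consider Problem \ref{prob}.
\begin{enumerate}
\item[(i)] If $\kappa>\Isgs(t)$, every sequence of SGS fits is powerless at level $q$. The weights may depend on $y$ and $\beta$ in any way.
\item[(ii)] If $\kappa<\Isgs(t)$, SGL with suitable non-random weights matches the oracle at some level in $(0,q]$.
\end{enumerate}
\end{theorem}
Thus SGS and SGL have the same threshold, and it is strictly below that of the best convex penalty.

\subsection{Penalties without permutation symmetry.}
The mechanism behind the barrier can be stated in finite samples. The law of the selected data is bounded by its null law times the likelihood ratio of the \emph{selected} coordinates only.

\begin{lemma}\label{lem:dom}
Let $\X=\mathbf I_p$, and let $J$ be non-random, sign-invariant, lower semicontinuous and bounded below. Write $\E_\beta$ for expectation under $y\sim\mathcal N(\beta,\mathbf I_p)$. The fit is almost surely unique, and for every $\beta$ and every measurable $F\ge0$,
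\[
\E_\beta F(\hat S,y_{\hat S})\le\E_0\Big[F(\hat S,y_{\hat S})\prod_{i\in\hat S}e^{\beta_iy_i-\beta_i^2/2}\Big].
\]
\end{lemma}
The proof combines the inequality of \citet{And} with the fact that an optimiser does not react to data that it leaves unused. That fact is familiar from sample compression; see \citet{CG}.

\begin{theorem}\label{thm:sign}
In Problem \ref{prob}, let $\mathcal J$ be a finite family of penalties as in Lemma \ref{lem:dom}, with $\log|\mathcal J|=o(sd)$, and let one of them be chosen as a function of $y$. If $\kappa>\bar I(t)$, its fit is powerless at level $q$.
\end{theorem}
The family may, for example, contain every 64-bit value of $o(sd)$ hyperparameters. The bound $\bar I(t)$ is not claimed to be sharp. By Equation \eqref{eq:weak}, it is still exponentially smaller than $K$ for weak effects.

\section{FDR-control without a penalty}\label{sec:alg}
We now show that the barrier is not a cost of bi-level FDR-control. Algorithm \ref{alg} uses all the variables of a group to decide whether the group is active. As with a penalised fit, it reports a group exactly when it reports one of the group's variables.

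Its input is a vector of scores $z\in\R^p$, with p-values $P_i=u_0(|z_i|)$. Fix finitely or countably many symmetric, compactly supported laws $\Pi_k$, and weights $\omega_k>0$ with $\sum_k\omega_k\le1$. Define $\Lambda_k$ from $\Pi_k$ by Equation \eqref{eq:Lambda}, and put
\[
E_g(z)=\sum_k\omega_k\prod_{i\in G_g}\Lambda_k(z_i).
\]
This is nondecreasing in each $|z_i|$, and has mean at most one for independent standard normal scores. By default, the $\Pi_k$ run through all finitely supported symmetric laws with rational atoms and masses. Write $g(i)$ for the group of variable $i$.

\begin{algorithm}[H]
\caption{Bi-level selection at levels $q_v,q_g\in(0,1)$}\label{alg}
\begin{enumerate}
\item Let $\B(z)$ be the largest set of groups $\B$ such that $E_g(z)\ge m/(q_g|\B|)$ for all $g\in\B$. Let $N$ be the number of variables in these groups. If $N=0$, select nothing.
\item Call variable $i$ \textit{eligible} if $g(i)\in\B(z^{i\to0})$, where $z^{i\to0}$ is $z$ with $z_i$ replaced by $0$.
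\item Output the largest set $\hat S$ of eligible variables such that every $i\in\hat S$ satisfies
\[
P_i\le q_vR^v/N\qquad\text{and}\qquad E_{g(i)}(z)\ge m/(q_gR^g),
\]
where $R^v=|\hat S|$ and $R^g$ is the number of groups that meet $\hat S$.
\end{enumerate}
\end{algorithm}
The conditions in Steps 1 and 3 are preserved under unions. So the largest sets exist, and they are found by repeatedly deleting the members that violate the conditions. Step 1 is the e-BH procedure of \citet{WR}, and Step 3 follows the p-filter \citep{BR}. Step 2 is a simple substitute for the conditional p-values of \citet{Hel}. It allows the multiplicity $p$ to be replaced by $N$.

\begin{theorem}\label{thm:valid}
Let the groups have any sizes. Suppose that the scores of the null variables are independent $\mathcal N(0,1)$ and independent of the other scores, which are arbitrary. Then Algorithm \ref{alg} has $\mathrm{vFDR}\le q_v$ and $\mathrm{gFDR}\le q_g$.
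\end{theorem}

\begin{theorem}\label{thm:opt}
Consider Problem \ref{prob}.
\begin{enumerate}
\item[(i)] Let $\kappa<K$. Run Algorithm \ref{alg} on $z=y$ with the default laws, with $q_v$ fixed and with $q_g=1/d$. Then it matches the oracle at level $\pi_0q_v$.
\item[(ii)] Every selection rule based on $y$ has $\vSens\le\sens(t)+o_P(1)$ on the event $\{\vFDP\le q\}$. If $\kappa>K$, every such rule is powerless at level $q$.
\end{enumerate}
\end{theorem}
The algorithm uses no knowledge of $\Pi$, $s$ or $\kappa$. The factor $\pi_0$ is the usual one for the Benjamini--Hochberg procedure, and the whole oracle curve is traced as $q_v$ varies. In terms of group size, Equation \eqref{eq:weak} says that effects of small size $\mu$ can be selected once $d$ is of order $\mu^{-4}\log(m/s)$. The penalised fits of \S\ref{sec:limits} need $d\ge e^{c/\mu^2}\log(m/s)$ for a constant $c>0$.

\section{Other designs and group sizes}\label{sec:other}
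\subsection{Non-orthogonal designs.}
The gap between $I(t)$ and $K$ remains in high-dimensional regression. In the next theorem $p=sd\,e^{(\kappa+o(1))d}$, so $n$ may be far smaller than $p$.

\begin{theorem}\label{thm:gauss}
Draw $\beta$ as in Problem \ref{prob}. Independently, let $\X$ have independent $\mathcal N(0,1/n)$ entries and let $\varepsilon\sim\mathcal N(0,\mathbf I_n)$. Suppose that $n/(sd)\to\infty$.
\begin{enumerate}
\item[(i)] Let $\kappa>I(t)$ and $q_g<1$. There is $q'>q$ such that every sequence of fits of symmetric penalties with $J\ge J(0)$, which may depend on $(\X,y,\beta)$, satisfies
\[
(\vSens+\gSens)\one\{\vFDP\le q',\ \gFDP\le q_g\}\to0\quad\text{in probability.}
\]
\item[(ii)] With $z=\sqrt n\,\X^\top y/\|y\|_2$, the conclusions of Theorem \ref{thm:valid} and Theorem \ref{thm:opt}(i) hold.
\end{enumerate}
\end{theorem}

\subsection{Larger groups.}
Nor is the barrier confined to groups of logarithmic size. Suppose that each active pathway contains one moderately strong gene, its \textit{driver}, and many very weak ones.

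\begin{theorem}\label{thm:driver}
Modify Problem \ref{prob} so that $m/s=d^{\gamma+o(1)}$ with $\gamma>0$. In each active group, let one uniformly chosen driver have coefficient $\sqrt{2\rho\log d}$, where $1<\rho<1+\gamma$. Let the other coefficients in the group be independent with law $\Pi_d$, which has mass $\pi_0$ at $0$ and splits the remainder equally between $\pm d^{-1/5}$.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg}, with the single law $\Pi_d$ of weight one, fixed $q_v$ and $q_g=1/d$, selects $s-o_P(s)$ drivers.
\item[(ii)] A fit as in Theorem \ref{thm:sign}, with $\log|\mathcal J|=o(s\log d)$, selects $o_P(s)$ drivers on the event $\{\vFDP\le q\}$.
\end{enumerate}
\end{theorem}
For $\rho>1+\gamma$ the drivers exceed $\sqrt{2\log(p/s)}$, so they are found by thresholding without using the groups. In this model, the groups lower the required value of $\rho$ from $1+\gamma$ to $1$, and a penalised fit gains none of this.

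\section{Discussion}
In Problem \ref{prob}, selection at variable level $q$ has three distinct sharp thresholds. They are $\Isgs(t)$ for SGS, $I(t)$ for the best symmetric penalty, and $K$ for the best procedure. A better penalty closes the first gap, but no symmetric penalty closes the second. The second gap disappears for strong effects, and is very large in relative terms for the weak effects that motivate pathway analysis.

The negative results concern the support of a global minimiser. They do not apply to a fit that is thresholded afterwards, or to a penalty with a separate data-driven weight for each group. Nor do they apply to thresholded posterior inclusion probabilities, such as those of \citet{FE26}. Each of these lets an unreported variable speak for its group, as Algorithm \ref{alg} does.

The thresholds are asymptotic and assume equal group sizes, and no numerical study has been made. The norm in Theorem \ref{thm:main}(ii) depends on $\Pi$, and serves to show that the threshold is exact. The exact threshold without permutation symmetry remains open, as does the effect of correlation within groups.

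\appendix
\section{Definitions}\label{app:def}
For a random variable $U$, let $Q_U$ be the nonincreasing quantile function of $|U|$ on $(0,1)$. Write $Q=Q_Y$, so that $Q(u(x))=x$. For $z\in\R^d$, put $Q_z(v)=|z|_{(\lceil vd\rceil)}$. For weights $a_1\ge\dots\ge a_d\ge0$, put $a(v)=a_{\lceil vd\rceil}$ and
\[
N_a(z)=\sum_{j=1}^da_j|z|_{(j)}=d\int_0^1aQ_z.
\]
Call $a$ a \textit{profile} if also $\|a\|_2=1$. For a profile, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big|d\int_0^1af\Big|\le\sqrt d\,\|f\|_{L^2}.
\end{equation}
An active group $g$ is \textit{typical} if $\|Q_{y^{(g)}}-Q\|_{L^2}\le\epsilon_d$ and, for all $x\ge0$,
\[
\big|d^{-1}\#\{i\in G_g:|y_i|>x\}-u(x)\big|\le\epsilon_d,\qquad
\big|d^{-1}\#\{i\in G_g:|y_i|>x,\ \beta_i=0\}-\pi_0u_0(x)\big|\le\epsilon_d.
\]
Empirical distribution functions converge uniformly, and empirical quantile functions converge in $L^2$ under a second moment. So we can fix $\epsilon_d\to0$ slowly enough that all but $o_P(s)$ active groups are typical. In particular, there are $s-o_P(s)$ non-null groups and $(1-\pi_0+o_P(1))sd$ non-null variables.

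Let $G_\A$ be the union of the active groups, and let $H$ be the number of selected active groups. In proving that a selection is powerless we may work on the event $\{\vFDP\le\pi_0\}$. On this event,
\begin{equation}\label{eq:r}
R^g\le R^v\le r:=sd/(1-\pi_0).
\end{equation}

\section{Proofs for penalised fits}
\subsection{Symmetric penalties.}\label{app:main}
We use two lemmas, which are proved in \S\ref{app:lemmas}. The first says that a typical active group, judged by its largest entries alone, is beaten by many inactive groups.

\begin{lemma}\label{lem:decoy}
Let $I(t)<\kappa$. There are $\delta,\eta>0$, with $u(t)+\delta<1$, such that the following holds with probability tending to one. For every profile $a$ with at most $(u(t)+\delta)d$ non-zero entries, at least $sd^2$ inactive groups $g'$ satisfy
\[
N_a(y^{(g')})\ge d\int_0^1aQ+\eta\sqrt d.
\]
\end{lemma}

\begin{lemma}\label{lem:count}
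Let $0<\delta<1-u(t)$.
\begin{enumerate}
\item[(a)] There is $q''\in(q,\pi_0)$ such that, for large $d$ and every $k\ge(u(t)+\delta)d$, the $k$ largest $|y_i|$ of a typical group include at least $q''k$ nulls.
\item[(b)] Let $q''\in(q,\pi_0)$. Suppose that on $\{\vFDP\le\pi_0\}$, with $o_P(s)$ exceptions, each selected active group contains at least $\delta d$ selected variables, of which a fraction at least $q''$ is null. Then the selection is powerless at level $q$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Work on the event of Lemma \ref{lem:decoy}, which does not involve the penalty. Let $\hat\beta$ be a fit satisfying \eqref{eq:r}. Suppose that it selects a typical group $g$ through at most $(u(t)+\delta)d$ variables. Let $a$ be the profile obtained by sorting the absolute entries of $\hat\beta^{(g)}/\|\hat\beta^{(g)}\|_2$. For large $d$ we have $sd^2>r$ and $\epsilon_d<\eta$. So, by \eqref{eq:cs}, some unselected group $g'$ has $N_a(y^{(g')})>N_a(y^{(g)})$.

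Move the entries of $\hat\beta^{(g)}$ to group $g'$, giving them the order and signs of $y^{(g')}$, and set group $g$ to zero. The new vector has the same penalty and the same Euclidean norm. Its inner product with $y$ is larger by at least
\[
\|\hat\beta^{(g)}\|_2\,\big\{N_a(y^{(g')})-N_a(y^{(g)})\big\}>0,
\]
which contradicts \eqref{eq:fit}. Hence every selected typical group contains more than $(u(t)+\delta)d$ selected variables. Moving a single non-zero entry to an unselected position shows, in the same way, that these are the variables with the largest $|y_i|$ in the group. Lemma \ref{lem:count} now gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Choose $h\in\mathcal H$ with $\mathcal L_t(h)>\kappa$. By monotone convergence we may take $h$ to be Lipschitz. After adding a small multiple of $|x|$, its right derivative $h'$ lies between two positive constants on $(0,\infty)$. Let $k=\lfloor u(t)d\rfloor$. For $j\le k$ put $x_j=Q(j/d)\ge t$ and $a_j=h'(x_j)$, and for $j>k$ put $a_j=0$.

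The sum $n_d=\sum_{j\le k}a_jx_j$ is of order $d$. There is a deterministic $\gamma_d=o(d)$ such that $|N_a(y^{(g)})-n_d|<\gamma_d$ for all typical groups. Set $\tau=n_d-\gamma_d$ and
\begin{equation}\label{eq:norm}
J(b)=\tau\sum_{g=1}^mN_a^*(b^{(g)}),
\end{equation}
where $N_a^*$ is the norm dual to $N_a$. By Moreau's decomposition, $\hat\beta^{(g)}=y^{(g)}-c^{(g)}$, where $c^{(g)}$ is the Euclidean projection of $y^{(g)}$ onto $\{N_a\le\tau\}$. So group $g$ is selected exactly when $N_a(y^{(g)})>\tau$.

\textit{Inactive groups.} Convexity gives $a_j|x|\le h(x)+a_jx_j-h(x_j)$ for $j\le k$. Since $h\ge0$, it follows that
\[
N_a(z)\le\sum_{i=1}^dh(z_i)+n_d-\sum_{j\le k}h(x_j).
\]
Also, $d^{-1}\sum_{j\le k}h(x_j)\to\E[h(Y)\one\{|Y|>t\}]$. By the Chernoff bound, an inactive group is selected with probability at most $\exp\{-d(\mathcal L_t(h)-o(1))\}$. The expected number of such selections is $o(s)$.

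\textit{Typical groups.} Here $0<N_a(y^{(g)})-\tau<2\gamma_d$, so the group is selected. Write $c=c^{(g)}$. Then $N_a(c)=\tau$, and $\hat\beta^{(g)}=\lambda w$ for some $\lambda>0$ and $w\in\partial N_a(c)$. We have
\[
\lambda\|w\|_2^2=\langle w,y^{(g)}-c\rangle\le2\gamma_d,\qquad
\tau=\langle w,c\rangle\le\|w\|_2\|y^{(g)}\|_2=\|w\|_2\,O(\sqrt d).
\]
Hence $\lambda=o(1)$. As $\|w\|_\infty\le a_1$, we obtain $\|y^{(g)}-c\|_\infty=o(1)$, uniformly over typical groups.

The vector $w$ is a convex combination of the signed permutations of $a$ that maximise the inner product with $c$. Therefore $w_i=0$ if $|c_i|<|c|_{(k)}$, and $w_i\ne0$ if $|c_i|>|c|_{(k+1)}$. Both of these order statistics tend to $t$. So the selected variables in the group differ from $\{i:|y_i|>t\}$ in $o(d)$ places. The atypical and inactive groups contribute $o_P(sd)$ variables, and the four limits follow.
\end{proof}

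\subsection{Lemma proofs.}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:decoy}]
Let $C=1+\sqrt{2\kappa}$, and choose $\eta>0$ such that
\[
\kappa':=I(t)+\eta+10C\eta+50\eta^2<\kappa.
\]
Choose $M>t$ with $\E(|Y|-M)_+^2\le\eta^2$, and $\delta\in(0,1-u(t))$ with $t\sqrt\delta\le\eta$. Then $W=\min(|Y|,M)\one\{|Y|>t\}$ satisfies
\begin{equation}\label{eq:W}
\|Q\one_{(0,u(t)+\delta]}-Q_W\|_{L^2}\le2\eta.
\end{equation}

\textit{Step 1: a tilted law that dominates $W$.} Let $L=\lceil M/\eta\rceil$. For $\lambda\in[0,\infty)^{L+1}$, define
\[
h_\lambda(x)=\sum_{j=0}^L\lambda_j(|x|-j\eta)_+,\qquad \Phi(\lambda)=\E h_\lambda(W)-\log\E e^{h_\lambda(Z)}.
\]
Then $\Phi(\lambda)\le\mathcal L_t(h_\lambda)\le I(t)$. Also $\Phi(\lambda)\le-\|\lambda\|_1-\log\PP(|Z|>L\eta+M+1)$, so $\Phi$ has a maximiser $\lambda$. Let $U$ have density $f$ proportional to $e^{h_\lambda}\phi$. The first-order conditions are
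\begin{equation}\label{eq:hinge}
\E(|U|-j\eta)_+\ge\E(W-j\eta)_+,
\end{equation}
with equality when $\lambda_j>0$. For $j>L$ the inequality is trivial. It follows that $\E\log(f/\phi)(U)=\Phi(\lambda)\le I(t)$.

For $v\in(0,1]$ we have $\int_0^vQ_U=\min_{x\ge0}\{xv+\E(|U|-x)_+\}$, and likewise for $W$. Rounding the minimiser up to a multiple of $\eta$ and applying \eqref{eq:hinge} gives $\int_0^vQ_U\ge\int_0^v(Q_W-\eta)$. A profile is a nonnegative combination of indicators of intervals $(0,v]$, so
\begin{equation}\label{eq:major}
\int_0^1aQ_U\ge\int_0^1a\,(Q_W-\eta)\quad\text{for every profile }a.
\end{equation}

\textit{Step 2: change of measure.} Let $B_0$ be the set of $z\in\R^d$ such that
\[
\|Q_z-Q_U\|_{L^2}\le\eta\qquad\text{and}\qquad\sum_i\log(f/\phi)(z_i)\le d(I(t)+\eta).
\]
Its probability under $f^{\otimes d}$ tends to one, so its standard Gaussian measure is at least $\frac12e^{-d(I(t)+\eta)}$ for large $d$. The set $\{\|z\|_2>C\sqrt d\}$ has Gaussian measure at most $e^{-\kappa d}$. Hence $B=B_0\cap\{\|z\|_2\le C\sqrt d\}$ has measure at least $\frac14e^{-d(I(t)+\eta)}$. By \eqref{eq:cs}, \eqref{eq:W} and \eqref{eq:major}, every $z\in B$ and every profile $a$ as in the lemma satisfy
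\begin{equation}\label{eq:near}
N_a(z)\ge d\int_0^1aQ-4\eta\sqrt d.
\end{equation}

\textit{Step 3: creating a margin.} For a profile $e$, let $T_e$ be the map that adds $10\eta\sqrt d\,e_j$ to the $j$th largest absolute entry of $z$, for each $j$, and keeps the signs. On each of the $2^dd!$ open cones with fixed signs and a fixed order of absolute entries, $T_e$ is a translation into the same cone. So, outside a null set, it is injective and preserves Lebesgue measure. On $B$ it multiplies the Gaussian density by at least $e^{-d(10C\eta+50\eta^2)}$. Hence $T_eB$ has Gaussian measure at least $\frac14e^{-\kappa'd}$. Moreover,
\[
N_a(T_ez)=N_a(z)+10\eta\sqrt d\,\langle a,e\rangle.
\]
By \eqref{eq:near}, every point of $T_eB$ satisfies the inequality of the lemma when $\langle a,e\rangle\ge1/2$.

\textit{Step 4: uniformity.} By the volume bound for nets, there is a set of at most $3^d$ profiles $e$ such that every profile $a$ is within distance one of some $e$. Then $\langle a,e\rangle\ge1/2$. For each $e$, the number of inactive groups whose data lie in $T_eB$ is binomial with mean at least $\frac14(m-s)e^{-\kappa'd}\ge se^{cd}$, for some $c>0$ and large $d$. It falls below $sd^2$ with probability at most $\exp(-se^{cd}/8)$. A union bound over $e$ completes the proof.
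\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
(a) Define $t_0<t$ by $u(t_0)=u(t)+\delta/2$. Almost surely, the $k$ largest entries form a set $\{i:|y_i|>x\}$, and typicality gives $x\le t_0$ for large $d$. The null fraction of this set is $\fdp(x)+o(1)$, uniformly in $x\le t_0$. So any $q''\in(q,\fdp(t_0))$ will do.

(b) Let $q<q'<q''$. The exceptional groups hold $o_P(sd)$ variables, and all variables in inactive groups are null. On $\{\vFDP\le q'\}$ we therefore have $q''(R^v-o_P(sd))\le V^v\le q'R^v$. This gives $R^v=o_P(sd)$, and then $H\le R^v/(\delta d)+o_P(s)=o_P(s)$.
\end{proof}

\subsection{Sparse-group SLOPE.}
\begin{proof}[Proof of Theorem \ref{thm:sgs}]
Put $D_x(z)=\|(|z|-x)_+\|_2/\sqrt d$ and $\sigma(x)=\{\E(|Y|-x)_+^2\}^{1/2}$. Both are 1-Lipschitz in $x$. A typical group has $|D_x(y^{(g)})-\sigma(x)|\le\epsilon_d$ for all $x\ge0$.

(i) Take an SGS fit satisfying \eqref{eq:r}. For large $d$ we have $r<m$, so $v=v_{R^v+1}$ and $w=w_{R^g+1}$ are defined. The optimality conditions read $y=\hat\beta+\xi+\zeta$, where $\xi$ and $\zeta$ are subgradients of the two terms of \eqref{eq:sgs}. A sorted norm assigns its largest weights to the non-zero entries. Hence:
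\begin{itemize}
\item $\xi_i\operatorname{sign}(\hat\beta_i)\ge v$ if $\hat\beta_i\ne0$, and $|\xi_i|\le v$ otherwise;
\item $\zeta^{(g)}=w'_g\hat\beta^{(g)}/\|\hat\beta^{(g)}\|_2$ with $w'_g\ge w$ if $\hat\beta^{(g)}\ne0$, and $\|\zeta^{(g)}\|_2\le w$ otherwise.
\end{itemize}
It follows that a group is selected exactly when $\sqrt d\,D_v(y^{(g)})>w$. Its selected variables are then exactly those with $|y_i|>v$.

For $x\ge t$, Cram\'er's theorem gives $\PP(D_x(\varepsilon^{(g)})^2\ge\ell)=e^{-d(\Gamma_x(\ell)+o(1))}$, where
\[
\Gamma_x(\ell)=\sup_{0\le c\le1/2}\big\{c\ell-\log\E e^{c(|Z|-x)_+^2}\big\}.
\]
This function is $\frac12$-Lipschitz in $\ell$, and $\Gamma_x(\sigma(x)^2)\le\Isgs(t)<\kappa$. So there is $\eta\in(0,t)$ with $\Gamma_x((\sigma(x)+4\eta)^2)<\kappa$ for all $x\ge t$. By Proposition \ref{prop:order}, we can choose $M>t$ with $I(M)<\kappa$. With probability tending to one, for each of the finitely many $x=t+j\eta$ in $[t,M]$, more than $r$ inactive groups have $D_x\ge\sigma(x)+4\eta$. There are three cases.
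\begin{itemize}
\item If $t-\eta\le v\le M$, some unselected group has $D_v\ge\sigma(v)+2\eta$. So no typical group is selected.
\item If $v>M$, a selected typical group would contain at most $(u(M)+\epsilon_d)d$ selected variables. The proof of Theorem \ref{thm:main}(i), with $M$ in place of $t$, rules this out.
\item If $v<t-\eta$, the selected variables of a selected typical group are those with the largest $|y_i|$. There are at least $(u(t-\eta)-\epsilon_d)d$ of them.
\end{itemize}
Lemma \ref{lem:count} applies in every case.

(ii) Choose $x\ge t$ and $\eta\in(0,\sigma(x))$ with $\Gamma_x((\sigma(x)-\eta)^2)>\kappa$. Use the constant weights $v=x$ and $w=\sqrt d(\sigma(x)-\eta)$. All typical groups are selected, through their variables with $|y_i|>x$. By the Chernoff bound, $o_P(s)$ inactive groups are selected. So the fit matches the oracle at level $\fdp(x)$.
\end{proof}

\subsection{Penalties without permutation symmetry.}
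\begin{proof}[Proof of Lemma \ref{lem:dom}]
The function $\Psi(y)=\max_b\{\langle b,y\rangle-\|b\|_2^2/2-J(b)\}$ is finite and convex, and every fit is a subgradient of $\Psi$ at $y$. Since $\Psi$ is differentiable almost everywhere, the fit is almost surely unique.

Fix a set of variables $A$. Let $\Psi_A(y_A)$ be the same maximum taken over the $b$ that vanish outside $A$. Wherever the fit is unique, $\hat S=A$ holds exactly when both of the following do: the restricted problem has a maximiser with support $A$, and $\Psi(y)\le\Psi_A(y_A)$. The first condition involves only $y_A$. For fixed $y_A$, the second defines a convex set of vectors $y_{A^c}$, which is symmetric about the origin because $J$ is sign-invariant.

By \citet{And}, a translation cannot increase the standard Gaussian measure of such a set. So $\E_\beta[F(A,y_A)\one\{\hat S=A\}]$ does not decrease when $\beta_{A^c}$ is replaced by $0$. Now write the density of $y_A$ as its null density times the likelihood ratio, and sum over $A$.
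\end{proof}

\begin{lemma}\label{lem:budget}
Let $\ell\ge0$ be nondecreasing, with $\E\ell(|Y|)<\infty$. For any selection rule based on $y$, on the event $\{\vFDP\le q\}$,
\[
\sum_{i\in\hat S\cap G_\A}\ell(|y_i|)\le Hd\,\E\big[\ell(|Y|)\one\{|Y|>t\}\big]+o_P(sd).
\]
\end{lemma}
\begin{proof}
Given $(y,\A)$, the variables in $G_\A$ are independently null with probabilities $\pi_0/\Lambda(y_i)$. Put $\chi=\pi_0/\Lambda-q$. On $\{\vFDP\le q\}$, the null fraction of $\hat S\cap G_\A$ is also at most $q$. By Chebyshev's inequality, $\sum_{i\in\hat S\cap G_\A}\chi(|y_i|)\le O_P(\sqrt{sd})$ on this event.

The function $\chi$ is strictly decreasing on $[0,\infty)$, and $\E[\chi(|Y|)\one\{|Y|>t\}]=0$. So $\chi(t)>0$. The function $\psi=\ell-\{\ell(t)/\chi(t)\}\chi$ is then nondecreasing and vanishes at $t$, whence $\E\psi_+(|Y|)=\E[\ell(|Y|)\one\{|Y|>t\}]$. Up to $O_P(\sqrt{sd})$, the sum in the lemma is at most the sum of $\psi_+(|y_i|)$ over all variables of the $H$ selected active groups. Finally, the law of large numbers in $L^1$ gives
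\[
\sum_{g\in\A}\Big|\sum_{i\in G_g}\psi_+(|y_i|)-d\,\E\psi_+(|Y|)\Big|=o_P(sd).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Since $\bar I$ is continuous, the hypothesis also holds at a slightly larger level. So it is enough to show that $H=o_P(s)$ on $\{\vFDP\le q\}$. Fix $J\in\mathcal J$. Apply Lemma \ref{lem:dom} given $(\A,\beta)$, and average over $\beta$ and $\A$, to obtain
\begin{equation}\label{eq:mgf}
\E\Big[\one\{R^g\le r\}(m/r)^H\prod_{i\in\hat S\cap G_\A}\Lambda(y_i)^{-1}\Big]\le\E_0\big[\one\{R^g\le r\}(m/r)^H\big]\le2^s.
\end{equation}
In the middle term, $\A$ is independent of $y$. The last step uses Maclaurin's inequality $\E\prod_{g\in\A}c_g\le(m^{-1}\sum_gc_g)^s$, with $c_g=m/r$ for selected groups and $c_g=1$ otherwise. By Markov's inequality and a union bound, with probability at least $1-2^{-s}$, every $J\in\mathcal J$ with $R^g\le r$ satisfies
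\[
H\log(m/r)\le\sum_{i\in\hat S\cap G_\A}\log\Lambda(y_i)+\log|\mathcal J|+s\log4.
\]
Here $\log(m/r)=(\kappa+o(1))d$. Lemma \ref{lem:budget} with $\ell=(\log\Lambda)_+$ now gives $(\kappa-\bar I(t))Hd\le o_P(sd)$.
\end{proof}

\section{FDR-control proofs}
\begin{proof}[Proof of Theorem \ref{thm:valid}]
\textit{Groups.} Every reported group has $1/R^g\le q_gE_g/m$. So $\gFDP\le(q_g/m)\sum_{g\text{ null}}E_g$, which has mean at most $q_g$. The same bound holds for the set $\B(z)$.

\textit{Variables.} The set $\B$ is nondecreasing in each $E_g$. It does not change when $E_g$ is increased for a group $g$ already in $\B$, because the new set also satisfies the condition of Step 1 at the old value.

Fix a null variable $i$ and condition on $z_{-i}$, which determines whether $i$ is eligible. Suppose that it is. Then $\B(z)=\B(z^{i\to0})$ for every $z_i$, so $N$ does not depend on $z_i$. Increasing $|z_i|$ can only enlarge the eligible set and relax the conditions of Step 3. Thus $R^v$ is a nonincreasing function $R(P_i)$ of the uniform variable $P_i$.

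We conclude as in \citet{BlR}. Put $c=q_v/N$ and $x^*=\sup\{x\in[0,1]:x\le cR(x)\}$. If $i$ is selected, then $P_i\le x^*\le cR(P_i)$. Hence
\[
\E\Big[\frac{\one\{i\in\hat S\}}{\max(R^v,1)}\,\Big|\,z_{-i}\Big]\le\frac{q_v}{N}.
\]
Summing over the null variables, and noting that at most $N$ variables are eligible, gives $\mathrm{vFDR}\le q_v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(i) Take $q=\pi_0q_v$, so that $u_0(x)<q_vu(x)$ for $x>t$ and $u_0(x)>q_vu(x)$ for $x<t$. Approximate $\Pi$ weakly by default laws supported in a fixed compact set. By dominated convergence, some $k$ has $\E\log\Lambda_k(Y)>\kappa$. The function $\log\Lambda_k$ is Lipschitz, and the scores of a typical group are $O(\sqrt d)$. So there is $c>0$ such that, for large $d$, every typical group has
\[
E_g\ge e^{(\kappa+c)d}\ge2m/(q_gs),
\]
even after any one score is set to zero. With probability tending to one there are at least $s/2$ typical groups, and then all their variables are eligible.

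The group FDR of $\B(z)$ is at most $q_g\to0$. So $|\B(z)|=s+o_P(s)$ and $N=sd+o_P(sd)$. Uniformly in $x$, the number of eligible variables with $|z_i|\ge x$ is therefore $N(u(x)+o_P(1))$. Fix $\eta\in(0,t)$. With probability tending to one, the variables of typical groups with $|z_i|>t+\eta$ satisfy the conditions of Step 3, and so lie in $\hat S$. Conversely, $x=\min_{i\in\hat S}|z_i|$ satisfies $u_0(x)\le q_vu(x)+o_P(1)$. This forces $x>t-\eta$ with probability tending to one. As $\eta$ is arbitrary, the four limits follow.

(ii) The number of true discoveries is $\sum_{i\in\hat S\cap G_\A}(1-\pi_0/\Lambda(y_i))+O_P(\sqrt{sd})$. Lemma \ref{lem:budget} with $\ell=1-\pi_0/\Lambda$ bounds it by $(1-\pi_0)sd\,\sens(t)+o_P(sd)$, which is the first claim.

Now let $K<K'<\kappa$, and put $L_g=\prod_{i\in G_g}\Lambda(y_i)$. Let $F_g$ be the indicator that $g$ is selected, $L_g\le e^{K'd}$ and $R^g\le r$. Write $\E'$ for expectation in the model with $s-1$ active groups. Then
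\[
\E\sum_{g\in\A}F_g=\frac{s}{m-s+1}\,\E'\sum_{g\notin\A}F_gL_g\le\frac{s\,r\,e^{K'd}}{m-s+1}=o(s).
\]
Typical groups have $L_g\le e^{K'd}$ for large $d$. So $H=o_P(s)$ whenever \eqref{eq:r} holds.
\end{proof}

\section{Proofs for other designs and group sizes}
\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\xi=\sqrt n\,\X^\top\varepsilon/\|\varepsilon\|_2$. This vector is standard Gaussian and independent of $\beta$, so $\tilde y=\beta+\xi$ follows Problem \ref{prob}. Fix $C=3+1/(1-q_g)$. There are $e^{O(sd)}$ unions $T$ of at most $Cs$ groups. For each of them, the singular values of $\X_T$ lie within $\sqrt{|T|/n}+x$ of one, except with probability $2e^{-nx^2/2}$ \citep{DS}. By union bounds there is a deterministic $\delta_n\to0$ such that, with probability tending to one,
\begin{equation}\label{eq:rip}
\max_T\|\X_T^\top\X_T-\mathbf I\|\le\delta_n,\qquad\max_T\|\xi_T\|_2=O(\sqrt{sd}),\qquad\big|\|\varepsilon\|_2/\sqrt n-1\big|\le\delta_n.
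\end{equation}

(i) Let $\hat\beta$ be a fit with $\gFDP\le q_g$, so that $R^g\le s/(1-q_g)$. Comparison with $b=0$ gives $\|\X\hat\beta\|_2^2\le2\langle\hat\beta,\X^\top y\rangle$. By \eqref{eq:rip}, $\|\hat\beta\|_2=O(\sqrt{sd})$. Define
\[
\hat z=\hat\beta+\X^\top(y-\X\hat\beta)=\beta+\X^\top\varepsilon+(\X^\top\X-\mathbf I)(\beta-\hat\beta).
\]
By \eqref{eq:rip} again, uniformly over such fits and over unions $T$ of $s$ groups,
\begin{equation}\label{eq:close}
\|(\hat z-\tilde y)_T\|_2=O(\delta_n\sqrt{sd}).
\end{equation}
Suppose that $\hat\beta+\Delta$ is obtained from $\hat\beta$ by a symmetry of $J$ that involves at most two groups. Then $\langle\Delta,\hat\beta\rangle=-\|\Delta\|_2^2/2$, and optimality gives
\begin{equation}\label{eq:swap}
\langle\Delta,\hat z\rangle\le\tfrac12\big(\|\X\Delta\|_2^2-\|\Delta\|_2^2\big)\le\tfrac12\delta_n\|\Delta\|_2^2.
\end{equation}
Call an active group \textit{regular} if it is typical for $\tilde y$ and $\|\hat z^{(g)}-\tilde y^{(g)}\|_2+\delta_n\|\hat\beta^{(g)}\|_2\le\sqrt{\delta_nd}$. By \eqref{eq:close} and the bound on $\|\hat\beta\|_2$, all but $o_P(s)$ active groups are regular.

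Apply Lemma \ref{lem:decoy} to $\tilde y$. Suppose that a regular group $g$ is selected through at most $(u(t)+\delta)d$ variables, with profile $a$. At least $s$ of the groups supplied by the lemma are unselected. By \eqref{eq:close}, one of them, $g'$, has $\|\hat z^{(g')}-\tilde y^{(g')}\|_2=o(\sqrt d)$. Thus $N_a(\hat z^{(g')})-N_a(\hat z^{(g)})\ge(\eta-o(1))\sqrt d$. However, moving $\hat\beta^{(g)}$ to $g'$ and applying \eqref{eq:swap} bounds this difference by $\delta_n\|\hat\beta^{(g)}\|_2=o(\sqrt d)$. So each selected regular group contains $k>(u(t)+\delta)d$ selected variables.

Moving a single entry in \eqref{eq:swap} gives $|\hat z_j|\le|\hat z_i|+\delta_n|\hat\beta_i|$ for selected $i$ and unselected $j$ in the group. So the selected variables carry the $k$ largest entries of $|\hat z^{(g)}|+\delta_n|\hat\beta^{(g)}|$. This vector is within $o(1)$ of $|\tilde y^{(g)}|$ outside $o(d)$ coordinates. Since $u$ is continuous and the group is typical, the selected set differs from the positions of the $k$ largest $|\tilde y_i|$ in $o(d)$ places. Lemma \ref{lem:count} applies with a slightly smaller $q''$.

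(ii) Given $\beta$, the null columns are independent of $y$ and of the other columns. So the scores satisfy the assumption of Theorem \ref{thm:valid}. By \eqref{eq:rip}, $\|y\|_2/\sqrt n\to1$ and $\|(z-\tilde y)_{G_\A}\|_2=o_P(\sqrt{sd})$. After enlarging $\epsilon_d\to0$, all but $o_P(s)$ active groups are therefore typical for $z$. The proof of Theorem \ref{thm:opt}(i) used only this fact and the FDR bound for $\B(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:driver}]
Let $\mu=d^{-1/5}$, and let $\Lambda$ correspond to $\Pi_d$. Then $\log\Lambda(x)\le\mu|x|$ and $|\log\Lambda(x)|\le\mu^2(1+x^2)/2$.

(i) Set the score of the driver of an active group to zero. By \eqref{eq:weak}, $\log E_g$ then has mean of order $d\mu^4=d^{1/5}$ and variance $O(d^{1/5})$. So it exceeds $\log(2m/(q_gs))=O(\log d)$ with probability tending to one. The p-value of the driver is $d^{-\rho+o_P(1)}$, which is below $q_v/(4d)$ with probability tending to one. Thus $s-o_P(s)$ drivers have both properties. Since $q_g\to0$, we have $N\le2sd$ with probability tending to one. These drivers are then eligible and satisfy the conditions of Step 3.

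(ii) Condition on the positions of the drivers. Among the other variables in $G_\A$, those with $|y_i|>2\sqrt{\log d}$ have $\E\sum|y_i|=O(s/d)$. Given $y$, the remaining ones are independently null, each with probability at least $\pi_0-o(1)$. Hence
\[
V^v\ge(\pi_0-o(1))(R^v-s-o_P(s))-O_P(\sqrt{R^v}).
\]
So there is a constant $C$ such that, with probability tending to one, $\vFDP\le q$ implies $R^v\le r':=Cs$.

Let $H'$ be the number of selected drivers. Let $L_i$ be the likelihood ratio of coordinate $i$, given the positions of the drivers. We repeat \eqref{eq:mgf} with $\one\{R^v\le r'\}(p/r')^{H'}$, and with $c_g=1+(p/r'-1)|\hat S\cap G_g|/d$, whose average is again at most two. With probability tending to one, every $J\in\mathcal J$ with $R^v\le r'$ then satisfies
\[
H'\log(p/r')\le\sum_{i\in\hat S\cap G_\A}\log L_i+o(s\log d).
\]
A driver has $\log L_i=\rho\log d+\varepsilon_i\sqrt{2\rho\log d}$, so the selected drivers contribute at most $H'\rho\log d+O_P(s\sqrt{\log d})$. The other selected variables contribute at most $2\mu r'\sqrt{\log d}+o_P(s)=o_P(s)$. Finally, $\log(p/r')=(1+\gamma+o(1))\log d$. So $(1+\gamma-\rho)H'\le o_P(s)$.
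\end{proof}

\section{Information numbers}
\begin{proof}[Proof of Proposition \ref{prop:order}]
\textit{Upper bounds on $I(t)$.} Every $h\in\mathcal H$ is nonnegative. So $\mathcal L_t(h)$ does not decrease if $h(Z)$ is replaced by $h(Z)\one\{|Z|>t\}$. By the Donsker--Varadhan inequality, $I(t)$ is at most the divergence of $Y\one\{|Y|>t\}$ from $Z\one\{|Z|>t\}$, which equals
\[
\E\big[\log\Lambda(Y)\one\{|Y|>t\}\big]+(1-u(t))\log\frac{1-u(t)}{1-u_0(t)}.
\]
This is at most $\bar I(t)$, because $u(t)\ge u_0(t)$. It is strictly less than $K$, because $\Lambda$ is not constant on $[-t,t]$.

\textit{Comparison with $\Isgs(t)$.} Let $h_{c,x}=c(|\cdot|-x)_+^2$, which lies in $\mathcal H$ for $x\ge t$ and $0\le c\le1/2$. The value $\mathcal L_t(h_{c,x})$ is continuous in $(c,x)$. It is positive for small $c>0$, since $\Lambda$ is strictly increasing on $[0,\infty)$. It also equals $\mathcal L_x(h_{c,x})\le\bar I(x)$, which tends to zero as $x\to\infty$. So $\Isgs(t)$ is positive and is attained at some $h=h_{c,x}$ with $c>0$.

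Suppose that $\Isgs(t)=I(t)$, and let $U$ have density proportional to $e^h\phi$. For $a>x$ and small $\eta>0$, both $h+\eta(|\cdot|-a)_+$ and $(1-\eta)h$ lie in $\mathcal H$. Differentiating at $\eta=0$ gives
\[
\E(|Y|-a)_+\le\E(|U|-a)_+\quad\text{for all }a>x,\qquad\E h(Y)\ge\E h(U).
\]
Since $h=2c\int_x^\infty(|\cdot|-a)_+\,da$, the first inequality is an equality for all $a>x$. So $Y$ and $U$ have the same density on $(x,\infty)$, and $\log\Lambda-h$ is constant there. This is impossible, as $\log\Lambda$ is Lipschitz.

\textit{Strong effects.} Taking $h=\log\Lambda-\log\Lambda(0)$ gives $I(t)\ge K-h(t)$. As $\mu\to\infty$, $t$ stays bounded and $\Lambda\to\pi_0$ uniformly on bounded sets. So $h(t)\to0$.

\textit{Weak effects.} As $\mu\to0$, we have $\E(\Lambda(Z)-1)^2=(1-\pi_0)^2(\cosh\mu^2-1)$ and $\E|\Lambda(Z)-1|^3=O(\mu^6)$. A Taylor expansion of $K=\E[\Lambda(Z)\log\Lambda(Z)]$ gives the first part of \eqref{eq:weak}. For the second, note that $\Lambda(x)\le e^{\mu|x|}$. Also, given $|Z|>t$, the overshoot $|Z|-t$ is stochastically smaller than $|Z|$. Hence
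\[
\pi_0/q=\E[\Lambda(Z)\mid|Z|>t]\le e^{\mu t}\,\E e^{\mu|Z|},
\]
and $t\ge(\log(\pi_0/q)-o(1))/\mu$. The bound follows from $\bar I(t)\le\mu\,\E[|Y|\one\{|Y|>t\}]$ and $|Y|\le|Z|+\mu$.
\end{proof}

\end{document}
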